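# Distribution-Dependent PAC-Bayes Priors and the Price of Unknown Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution-dependent prior replaces a PAC-Bayes complexity term $K$ by one of order $K^2/m$. We show that, for any bounded loss, one factor $K$ can be replaced by an effective dimension of the class in the *unknown* geometry of the data. If the metric entropy at scale $\alpha$ is of order $\alpha^{-p}$, one learner, which does not know $p$, attains divergence $K^{(2+2p)/(2+p)}/m$. We prove that this exponent is optimal for every $p$, and that it also determines the sample complexity of replicable learning in this setting. We finally show that a bound on sequential complexity reduces the exponent to one.

## 1 Introduction

Our starting point is the localized PAC-Bayes analysis of Lever, Laviolette and Shawe-Taylor (2010), which builds on Catoni (2007). They compare the Gibbs posterior at inverse temperature $\gamma$ with the Gibbs measure of the true risk. Up to a confidence term, the divergence between the two is of order $\gamma^2/m$, where $m$ is the sample size, whatever the hypothesis class.

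Suppose that we wish to compete, to accuracy $\varepsilon$, with every distribution whose divergence from a reference measure is at most $K$. We then take $\gamma=K/\varepsilon$, and localization exchanges the usual complexity term $K$ for $K^2/(\varepsilon^2m)$. Lever et al. interpret $\gamma^2$ as a kind of dimension, and propose to control it by regularizing in the geometry of the data. In their bounds, however, a regularizer can help only by allowing a smaller $\gamma$. The square remains.

We determine what should replace it. In Section 3 we regularize the posterior by the information that it carries about random subsamples of every size. The resulting divergence is at most of order $K\Gamma/(\varepsilon^2m)$, where $\Gamma=O(K)$ is an effective dimension of the class on the data (Theorem 2). In Section 4 we prove a matching lower bound (Theorem 3) and derive the corresponding result for replicable learning (Corollary 1). Section 5 treats classes, such as balls of an RKHS, which admit a good regularizer that is fixed in advance (Theorem 4). The rates are as follows.

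| Assumption on the losses | Divergence, times $\varepsilon^2m$ |
|---|---|
| None (Lever et al., 2010) | $K^2$ |
| Entropy $O(\alpha^{-p})$ on the sample | $K^{(2+2p)/(2+p)}$, optimal up to $\ln^2K$ for fixed $\varepsilon$ |
| Gaussian complexity $\sqrt{V/m}$ | $K^{3/2}\sqrt V$ |
| Entropy $d\ln(e/\alpha)$ on the sample | $Kd\ln^4(2K)$ |
| Sequential Rademacher complexity $\sqrt{V/n}$, for all $n$ | $KV$ |

The divergence is of interest beyond any one risk bound. It controls the overfitting of every bounded statistic of the hypothesis, and once it is small, two runs on independent samples can be made to return the same hypothesis.

Earlier refinements of localization analyse a given algorithm. These include the Gibbs posterior (Kuzborskij et al., 2019; Aminian et al., 2021) and Gaussian perturbations of stable algorithms in a Hilbert space (Rivasplata et al., 2018). Lemma 1 of Lever et al., combined with uniform convergence, gives a divergence of order $\gamma\sqrt{V/m}$, but this too becomes small only when $m$ is of order $K^2$. Likewise, the general bound for replicable agnostic learning of a finite class is quadratic in $K=\ln|\mathcal H|$, and this cannot be improved without assumptions (Bun et al., 2023). Larsen et al. (2026) prove a lower bound of nearly $K^{3/2}$ in the realizable case, using a random walk on learning problems. We know of no earlier bound that interpolates between $K$ and $K^2$ according to metric entropy.

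The dependence on $K$ can sometimes be removed. This is so if the marginal distribution is known (Bassily et al., 2018), or for binary classes of finite Littlestone dimension, by way of private learning (Bun et al., 2023; Moran & Yan, 2026). It cannot be removed in general, even for thresholds (Livni & Moran, 2020). Conditional mutual information, as in Hanneke and Wang (2026), is a different quantity, since there the prior may see a supersample that contains the training data.

Our upper bound draws on PAC-Bayesian chaining (Audibert & Bousquet, 2007), multilevel entropic regularization (Asadi & Abbe, 2020), and the use of conditional variances given a random subsample by Haussler (1995). The added difficulty is that our levels are built from the training sample. Each level therefore leaks information, which the finer levels must absorb.

## 2 Preliminaries

A sample $\mathcal S=(Z_1,\dots,Z_m)$ is drawn i.i.d. from an unknown distribution $D$ on $\mathcal Z$. We are given a class $\mathcal H$, a reference probability measure $\mu$ on $\mathcal H$, and a measurable loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. For a distribution $Q$ on $\mathcal H$ we write

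$$\mathrm{risk}(Q):=\mathbb E_{h\sim Q}\mathbb E_{Z\sim D}\,\ell(h,Z),\qquad \widehat{\mathrm{risk}}_{\mathcal S}(Q):=\frac1m\sum_{i=1}^m\mathbb E_{h\sim Q}\,\ell(h,Z_i).$$

A learner is a map $\mathcal S\mapsto Q_{\mathcal S}$.[^1] We write $\mathrm{kl}(a,b)$ for the divergence between Bernoulli distributions with means $a$ and $b$. Throughout, $K\ge1$ and $\varepsilon\in(0,1]$ are parameters, and

$$\gamma:=K/\varepsilon,\qquad\beta:=\gamma/m .$$

[^1]: We assume that the $\sigma$-algebra of $\mathcal H$ is countably generated. The minimizers below depend continuously, in total variation, on the loss functions regarded as elements of $L^1(\mu)$, so they are measurable in the sample. Expectations of covering numbers are outer expectations where necessary.

**Theorem 1.** *(Seeger, 2002; Maurer, 2004) Let $m\ge8$ and let $P$ be any distribution on $\mathcal H$ that does not depend on $\mathcal S$. With probability at least $1-\delta$, for all $Q$,*

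$$\mathrm{kl}\big(\widehat{\mathrm{risk}}_{\mathcal S}(Q),\mathrm{risk}(Q)\big)\le\frac1m\Big(\mathrm{KL}(Q\|P)+\ln\frac{2\sqrt m}\delta\Big).$$

### 2.1 The Best Distribution-Dependent Prior

The prior that minimizes $\mathbb E\,\mathrm{KL}(Q_{\mathcal S}\|P)$ is $P=\mathbb E\,Q_{\mathcal S}$, and the minimum is the mutual information $I(h;\mathcal S)$, where $h\sim Q_{\mathcal S}$ (Catoni, 2007). A lower bound on $I(h;\mathcal S)$ therefore applies to every distribution-dependent prior. We will also use the inequality of Xu and Raginsky (2017),

$$\mathbb E\big[\mathrm{risk}(Q_{\mathcal S})-\widehat{\mathrm{risk}}_{\mathcal S}(Q_{\mathcal S})\big]\le\sqrt{I(h;\mathcal S)/(2m)}.\tag{1}$$

The following standard fact (see Feldman & Steinke, 2018) lets us work with the best prior without computing it.

**Lemma 1.** *If $Q^{(i)}$ depends on the sample only through $(Z_k)_{k\ne i}$, then $I(h;\mathcal S)\le\sum_i\mathbb E\,\mathrm{KL}(Q_{\mathcal S}\|Q^{(i)})$.*

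*Proof.* By the chain rule and independence,

$$I(h;\mathcal S)=\sum_iI\big(h;Z_i\mid (Z_k)_{k<i}\big)\le\sum_iI\big(h;Z_i\mid(Z_k)_{k\ne i}\big).$$

The $i$-th term is the minimum of $\mathbb E\,\mathrm{KL}(Q_{\mathcal S}\|Q^{(i)})$ over all admissible $Q^{(i)}$. □

### 2.2 Regularized Posteriors

Our regularizers are convex functions of the posterior itself. We use them through the next lemma, which is proved in the Appendix. For two distributions $Q,Q'$, put $Q_t:=(1-t)Q+tQ'$.

**Lemma 2.** *Let $F$ be a bounded convex function of $Q$, lower semicontinuous in total variation, and let $b>0$. Then $J:=F+\mathrm{KL}(\cdot\|\mu)/b$ has a unique minimizer $Q$. For every $Q'$,*

$$J(Q')-J(Q)\ge\frac{\mathrm{KL}(Q'\|Q)}b+\liminf_{t\downarrow0}\frac{(1-t)F(Q)+tF(Q')-F(Q_t)}t .$$

## 3 Regularization in the Geometry of the Sample

### 3.1 An Effective Dimension

Give $\mathbb R^m$ the norm $(\frac1m\sum_iv_i^2)^{1/2}$. Let $N_{\mathcal S}(\alpha)$ be the least number of balls of radius $\alpha$, with centres in $[0,1]^m$, that cover the loss vectors $(\ell(h,Z_i))_{i\le m}$, $h\in\mathcal H$. For $k>0$ define

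$$\dim_{\mathcal S}(k):=\inf_{0<\alpha\le1}\big(\ln N_{\mathcal S}(\alpha)+k\alpha^2\big),\qquad\Gamma_{\mathcal S}(K):=\sum_{j\ge0}(j+1)^2\dim_{\mathcal S}(2^{-j}K).$$

The first quantity is the one used by Yang and Barron (1999) to bound the information in $k$ noisy observations. Here it is evaluated at the budget $K$ and below, and not at the sample size.

Since $\dim_{\mathcal S}(k)\le k$, we always have $\Gamma_{\mathcal S}(K)\le12K$. Suppose further that

$$\ln N_{\mathcal S}(\alpha)\le A\alpha^{-p}\quad\text{for all }\alpha\in(0,1],\tag{2}$$

and put $\theta:=p/(2+p)$. For $k\ge A$, the choice $\alpha=(A/k)^{1/(2+p)}$ gives $\dim_{\mathcal S}(k)\le2A^{1-\theta}k^\theta$. For $k<A$ the same bound follows from $\dim_{\mathcal S}(k)\le k$. Hence

$$\Gamma_{\mathcal S}(K)\le C_pA^{1-\theta}K^\theta.\tag{3}$$

### 3.2 The Regularizer

In the rest of this section we assume $m\ge8K/\varepsilon^2$, so that $\beta\le1/8$. For $j\ge0$ let

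$$k_j:=2^{-j}K,\qquad q_j:=\frac{k_j}m,\qquad\lambda_j:=\frac{\varepsilon}{(j+1)^2},\qquad W_j:=\frac{\lambda_j}{q_j}=\frac{2^j}{\beta(j+1)^2},$$

and set $W_{-1}:=1/\beta$. As $2^j/(j+1)^2\ge4/9$, every $W_j$ is at least $3$.

Fix the sample and consider the following experiment.

1. Draw $h\sim Q$.
2. Given $h$, draw independent bits $B_1,\dots,B_m$, where $B_i$ has mean $\frac14+\frac12\ell(h,Z_i)$.
3. Independently draw $U_1,\dots,U_m$ uniformly from $(0,1)$, and put $A_j:=\{i:U_i\le q_j\}$.

The observation at level $j$ is $Y_j:=(A_j,(B_i)_{i\in A_j})$. It consists of about $k_j$ noisy losses. Let $I_j(Q):=I(h;Y_j)$ in this experiment.

**Lemma 3.** *For every $Q$, $\ I_j(Q)\le\min\{k_j/7,\ \frac43\dim_{\mathcal S}(k_j)\}$.*

*Proof.* For any fixed law $\nu$, $I(h;Y_j)$ is at most the supremum over $h$ of the divergence between the law of $Y_j$ given $h$ and $\nu$.

Taking fair bits for $\nu$ gives the first bound, since $\mathrm{kl}(\frac14,\frac12)<\frac17$. For the second, let $\nu$ be the uniform mixture of the laws attached to the centres of an $\alpha$-cover. On $[\frac14,\frac34]$ we have $\mathrm{kl}(a,b)\le\frac{16}3(a-b)^2$. The divergence is therefore at most $\ln N_{\mathcal S}(\alpha)+\frac43q_jm\alpha^2$. □

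We define the posterior $Q_{\mathcal S}$ as the minimizer of

$$J_{\mathcal S}(Q):=\sum_{i=1}^m\mathbb E_{h\sim Q}\,\ell(h,Z_i)-\sum_{j\ge0}W_jI_j(Q)+\frac1\beta\mathrm{KL}(Q\|\mu).\tag{4}$$

Without the middle term this is the Gibbs posterior at inverse temperature $\gamma$. The middle term rewards posteriors that are spread out in the geometry of the sample. For the 0–1 loss, changing a label only exchanges the two values of a bit, so this term depends on the inputs alone.

By Lemma 3, the series in (4) converges uniformly and

$$0\le\sum_jW_jI_j(Q)\le\frac m7\sum_j\lambda_j\le\frac{\varepsilon m}4.\tag{5}$$

Each $I_j$ is the entropy of $Y_j$ minus a bounded linear function of $Q$, so it is concave and continuous. Writing $Q^{Y_j}$ for the law of $Y_j$ under $Q$, we have

$$I_j(Q_t)-(1-t)I_j(Q)-tI_j(Q')=(1-t)\mathrm{KL}(Q^{Y_j}\|Q_t^{Y_j})+t\,\mathrm{KL}(Q'^{Y_j}\|Q_t^{Y_j}).$$

Lemma 2 and Fatou's lemma now give, for every $Q'$,

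$$J_{\mathcal S}(Q')-J_{\mathcal S}(Q_{\mathcal S})\ge\frac1\beta\mathrm{KL}(Q'\|Q_{\mathcal S})+\sum_{j\ge0}W_j\,\mathrm{KL}(Q'^{Y_j}\|Q_{\mathcal S}^{Y_j}).\tag{6}$$

### 3.3 Bounding the Divergence

Let $J^{(i)}$ be the objective (4) with the $i$-th example deleted, both from the loss and from the experiment. The parameters $q_j$, $W_j$ and $\beta$ are unchanged. Let $Q^{(i)}$ be its minimizer. The main step is the following deterministic inequality.

**Lemma 4.** *For every sample,*

$$\sum_{i=1}^m\mathrm{KL}(Q_{\mathcal S}\|Q^{(i)})\le\frac{36K}{\varepsilon^2m}\sum_{j\ge0}(j+1)^2I_j(Q_{\mathcal S}).$$

*Proof.* Fix $i$, and put $Q=Q_{\mathcal S}$ and $Q'=Q^{(i)}$. Write $\mathbb E$ and $\mathbb E'$ for expectation in the experiment run with $Q$ and with $Q'$.

For $j\ge0$, let $\mathcal F_j$ be generated by $(U_k)_{k\ne i}$ and the bits with indices in $A_j\setminus\{i\}$. Let $\mathcal F_{-1}$ be generated by $h$ and $\mathcal F_0$. These $\sigma$-algebras decrease with $j$. Let $\kappa_j$ be the divergence of the $Q'$-experiment from the $Q$-experiment on $\mathcal F_j$. In particular, $\kappa_{-1}=\mathrm{KL}(Q'\|Q)$. Put

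$$s:=\tfrac14+\tfrac12\ell(h,Z_i),\qquad a_j:=\mathbb E[s\mid\mathcal F_j],\qquad a_j':=\mathbb E'[s\mid\mathcal F_j],$$

with $a_{-1}=s$. These variables take values in $[\frac14,\frac34]$. They are defined under both experiments, because every pattern of bits has positive probability.

*Step 1: the effect of one example.* The chain rule gives

$$J_{\mathcal S}(Q)-J^{(i)}(Q)=\mathbb E\Big[2s-\tfrac12-\sum_{j\ge0}\lambda_j\,\mathrm{kl}(s,a_j)\Big].$$

The same identity holds for $Q'$, with $\mathbb E'$ and $a_j'$. We also have

$$\mathbb E'\mathrm{kl}(s,a'_j)=\mathbb E'\mathrm{kl}(s,a_j)-\mathbb E'\mathrm{kl}(a'_j,a_j),\qquad \mathrm{KL}(Q'^{Y_j}\|Q^{Y_j})=\kappa_j+q_j\,\mathbb E'\mathrm{kl}(a'_j,a_j).$$

By Lemma 2, $J^{(i)}(Q)-J^{(i)}(Q')\ge\mathrm{KL}(Q\|Q')/\beta$. Add this to (6). Since $W_jq_j=\lambda_j$, the terms $\lambda_j\mathbb E'\mathrm{kl}(a'_j,a_j)$ appear on both sides and cancel. What remains is

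$$\frac1\beta\mathrm{KL}(Q\|Q')+\sum_{j\ge-1}W_j\kappa_j\le(\mathbb E'-\mathbb E)\Big[2s-\sum_{l\ge0}\lambda_l\,\mathrm{kl}(s,a_l)\Big].\tag{7}$$

The right side is finite. Its first term is the effect of $Z_i$ on the empirical risk, and the sum is its effect on the geometry.

*Step 2: chaining.* For $j\ge-1$ define the $\mathcal F_j$-measurable variables

$$u_j:=2a_j-\sum_{l>j}\lambda_l\,\mathrm{kl}(a_j,a_l),\qquad\varphi_j:=u_j-u_{j+1}.$$

The bracket in (7) is $u_{-1}$. The $u_j$ are uniformly bounded. The sets $A_j$ are eventually empty, and from then on $u_j$ equals the constant $2\mathbb Es$. The right side of (7) is therefore $\sum_{j\ge-1}(\mathbb E'-\mathbb E)\varphi_j$.

Since $\mathrm{kl}(a_{j+1},a_{j+1})=0$,

$$\varphi_j=2(a_j-a_{j+1})-\sum_{l>j}\lambda_l\big(\mathrm{kl}(a_j,a_l)-\mathrm{kl}(a_{j+1},a_l)\big).$$

On $[\frac14,\frac34]$, the function $\mathrm{kl}(\cdot,a_l)$ is $2\ln3$-Lipschitz. Also $\sum_l\lambda_l\le\pi^2/6$. Thus

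$$|\varphi_j|\le6|a_j-a_{j+1}|\le3\le W_j .$$

Lemma 8 of the Appendix gives $(\mathbb E'-\mathbb E)\varphi_j\le W_j\kappa_j+\mathbb E\varphi_j^2/W_j$. On substituting this in (7), all the $\kappa_j$ cancel.

Orthogonality of conditional expectations and Pinsker's inequality give

$$\mathbb E(a_j-a_{j+1})^2\le\mathbb E(s-a_{j+1})^2\le\tfrac12\mathbb E\,\mathrm{kl}(s,a_{j+1})=\tfrac12I(h;B_i\mid\mathcal F_{j+1}).$$

Write $c_{i,l}:=I(h;B_i\mid\mathcal F_l)$, computed under $Q_{\mathcal S}$. We have shown that

$$\mathrm{KL}(Q_{\mathcal S}\|Q^{(i)})\le18\beta\sum_{l\ge0}\frac{c_{i,l}}{W_{l-1}}.\tag{8}$$

*Step 3: summing over the sample.* The bits are independent given $h$. For a set $A$ not containing $i$, it follows that $I(h;B_i\mid B_A)=H(B_i\mid B_A)-H(B_i\mid h)$, which decreases as $A$ grows. By the chain rule, for every set $A$,

$$\sum_{i\in A}I(h;B_i\mid B_{A\setminus\{i\}})\le I(h;B_A).$$

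Averaging over $A=A_l$ gives $q_l\sum_ic_{i,l}\le I_l(Q_{\mathcal S})$.

Finally, $q_0W_{-1}=\varepsilon$, and $q_lW_{l-1}=\varepsilon/(2l^2)$ for $l\ge1$. Summing (8) over $i$ therefore gives at most

$$\frac{18\beta}\varepsilon\Big(I_0(Q_{\mathcal S})+2\sum_{l\ge1}l^2I_l(Q_{\mathcal S})\Big).$$

The result follows, since $\beta/\varepsilon=K/(\varepsilon^2m)$. □

This yields the main result.

**Theorem 2.** *Let $m\ge8K/\varepsilon^2$ and let $Q_{\mathcal S}$ minimize (4). For every $D$,*

$$\mathbb E\,\mathrm{risk}(Q_{\mathcal S})\le\inf_{Q:\ \mathrm{KL}(Q\|\mu)\le K}\mathrm{risk}(Q)+2\varepsilon,$$

*and the distribution-dependent prior $P=\mathbb E\,Q_{\mathcal S}$ satisfies*

$$\mathbb E\,\mathrm{KL}(Q_{\mathcal S}\|P)\le\frac{48\,K\;\mathbb E\,\Gamma_{\mathcal S}(K)}{\varepsilon^2m}.$$

*In particular, if (2) holds with probability at least $1-1/K$, then*

$$\mathbb E\,\mathrm{KL}(Q_{\mathcal S}\|P)\le C_{A,p}\,\frac{K^{(2+2p)/(2+p)}}{\varepsilon^2m}.$$

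*Proof.* The bound on the divergence follows from Lemmas 1, 3 and 4. For the last statement, use (3) when (2) holds and $\Gamma_{\mathcal S}(K)\le12K$ otherwise.

For the risk, let $\mathrm{KL}(Q\|\mu)\le K$. From $J_{\mathcal S}(Q_{\mathcal S})\le J_{\mathcal S}(Q)$ and (5),

$$\widehat{\mathrm{risk}}_{\mathcal S}(Q_{\mathcal S})\le\widehat{\mathrm{risk}}_{\mathcal S}(Q)+\tfrac54\varepsilon .$$

Lemmas 1 and 4, with $I_j\le k_j/7$, give $I(h;\mathcal S)\le62\gamma^2/m$. By (1), the expected difference between true and empirical risk is at most $6\gamma/m\le\frac34\varepsilon$. □

Theorem 1 and Markov's inequality turn this into a PAC-Bayes bound. With probability at least $1-\delta$,

$$\mathrm{kl}\big(\widehat{\mathrm{risk}}_{\mathcal S}(Q_{\mathcal S}),\mathrm{risk}(Q_{\mathcal S})\big)\le\frac1m\Big(\frac{96K\,\mathbb E\,\Gamma_{\mathcal S}(K)}{\delta\varepsilon^2m}+\ln\frac{4\sqrt m}\delta\Big).$$

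We have not obtained a logarithmic dependence on $1/\delta$ in the first term, and we make no claim that (4) can be minimized efficiently.

The learner uses only $K$, $\varepsilon$ and $\mu$, so it adapts to the geometry. For example, take bounded 1-Lipschitz functions and a Lipschitz loss. If the inputs lie on an unknown compact manifold, then (2) holds with $p$ equal to the dimension of that manifold.

The expected divergence is never worse in order than $\gamma^2/m$. Moreover, $\Gamma_{\mathcal S}(K)=o(K)$ whenever the covering numbers at each scale are bounded uniformly in the sample. By Sudakov's inequality, Gaussian complexity $\sqrt{V/m}$ implies (2) with $p=2$ and $A=O(V)$, which gives the third row of the table. The fourth row follows on taking $\alpha=k^{-1/2}$ for $k\ge1$.

## 4 Optimality of the Exponent

We construct problems in which the class looks like a family of thresholds at coarse scales and has about $n$ further degrees of freedom at one fine scale. The correspondence between hypotheses and loss patterns is unknown to the learner.

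### 4.1 The Learning Problems

Fix $p>0$ and recall that $\theta=p/(2+p)$. For a large integer $M$, let $\mathcal H$ be a set of size $6(10M)^M$, and put

$$K:=\ln|\mathcal H|,\qquad n:=\lfloor MK^{\theta-1}\rfloor .$$

We take $M\ge100$ large enough that $1\le n\le M/20$. Then $M\ln M\le K\le2M\ln M$, and

$$nM\ge\frac{K^{1+\theta}}{8\ln^2K}.\tag{9}$$

An example is a pair $(i,x)$, where $i\in[M]:=\{1,\dots,M\}$ is a *site* and $x\subseteq\mathcal H$. The loss is $\ell(h,(i,x)):=\mathbf 1\{h\notin x\}$. This is the 0–1 loss of a classification problem in which all labels are positive.

Let

$$\mathcal W:=\{[j]\cup E:\ 0\le j\le M,\ E\subseteq[M],\ |E|\le n\}.$$

Give $\mathcal W$ the probability $\nu(w)\propto\omega^{|w|}$, where $\omega:=1/(10M)$. A distribution $D$ is specified by sets $w(h)\in\mathcal W$, one for each $h$, and numbers $b_1,\dots,b_M\in[0,1]$. Put $x_i:=\{h:i\in w(h)\}$.

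To draw from $D$, choose a site $i$ uniformly. With probability $b_i$ the example is *active* and equals $(i,x_i)$. Otherwise it equals $(i,\mathcal H)$. Thus

$$\mathrm{risk}(h)=\frac1M\sum_{i\notin w(h)}b_i .$$

Let $\mathcal D$ be the family of all these distributions.

Fix $m\ge8K$. Call a sample *balanced* if every site occurs in it at most $2m/M$ times. By the Chernoff bound, this fails with probability at most $Me^{-m/(3M)}\le M^{-5/3}\le1/K$.

We will draw $D\in\mathcal D$ at random. Let $R:=\lceil\pi\sqrt{2m/M}\rceil$. Draw the $w(h)$ independently from $\nu$. Independently draw $r_1,\dots,r_M$ uniformly from $\{0,\dots,R\}$, and put $b_i:=\sin^2(\pi r_i/2R)$. Note that $\mathbb E\,b_i=\frac12$.

### 4.2 The Lower Bound

The first lemma says that a function concentrated on large sets must be sensitive to many sites.

**Lemma 5.** *For $f:\mathcal W\to\mathbb R$ and $w\sim\nu$,*

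$$\sum_{i=1}^M\mathbb E\,\mathrm{Var}\big(f(w)\mid w\setminus\{i\}\big)\ge\frac1{1+\omega}\,\mathbb E\Big[f(w)^2\Big(\frac n2\mathbf 1\{|w|\ge n\}-\frac1{10}\Big)\Big].$$

*Proof.* The left side is a sum over the pairs $w,w'\in\mathcal W$ in which $w'$ is $w$ with one element deleted. Since $\nu(w)=\omega\nu(w')$, such a pair contributes

$$\frac{\nu(w)}{1+\omega}\big(f(w)-f(w')\big)^2\ge\frac1{1+\omega}\Big(\frac12\nu(w)f(w)^2-\omega\nu(w')f(w')^2\Big).$$

If $|w|\ge n$, then removing the $n$ largest elements of $w$ leaves an initial segment. Any one of these $n$ elements can therefore be deleted without leaving $\mathcal W$. On the other hand, each $w'$ occurs in at most $M$ pairs, and $\omega M=\frac1{10}$. □

Now fix any learner with posteriors on $\mathcal H$. Condition on a balanced sequence $\mathbf s$ of sites for the $m$ examples. Let $P_D$ be the law of the output $h$ given $D$ and $\mathbf s$. Let $T_i$ record which of the examples at site $i$ are active. Put

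$$e_i(D):=I(h;T_i)\quad\text{given $D$ and $\mathbf s$.}$$

Let $D^i$ be obtained from $D$ by setting $r_i=0$. We use the Hellinger distance $d(P,Q):=\|\sqrt P-\sqrt Q\|_2$, which satisfies $d^2\le\mathrm{KL}$.

**Lemma 6.** *For each site $i$, $\ \mathbb E_D\,d(P_D,P_{D^i})^2\le8R(R+1)\,\mathbb E_D\,e_i(D)$.*

*Proof.* Fix all parameters of $D$ except $r=r_i$, and write $P_r$ and $e(r)$ accordingly. The law $Q_T$ of $h$ given $T_i=T$ does not depend on $r$. Writing $\mathbb E_r$ for expectation under the parameter $r$, we have

$$e(r)\ge\mathbb E_r\,d(Q_{T_i},P_r)^2.$$

Suppose that site $i$ occurs $m_i$ times. The laws of $T_i$ under $r$ and $r+1$ have Hellinger affinity $\cos^{m_i}(\pi/2R)$. Their total variation distance is therefore at most

$$\sqrt{1-\cos^{2m_i}(\pi/2R)}\le\frac{\pi\sqrt{m_i}}{2R}\le\frac12 .$$

So the minimum of these two laws has mass at least $\frac12$. Integrate the inequality

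$$d(P_r,P_{r+1})^2\le2d(Q_T,P_r)^2+2d(Q_T,P_{r+1})^2$$

against this minimum. This gives $d(P_r,P_{r+1})^2\le4e(r)+4e(r+1)$.

By the triangle and Cauchy–Schwarz inequalities, $d(P_r,P_0)^2\le8R\sum_{r'=0}^Re(r')$ for every $r$. Averaging completes the proof. □

**Theorem 3.** *For every $p>0$ there are constants $A,c>0$ and, for arbitrarily large $K$, a class $\mathcal H$ with $\ln|\mathcal H|=K$ and a family $\mathcal D$, such that the following hold for every $m\ge8K$.*

1. *For every $D\in\mathcal D$, condition (2) holds with probability at least $1-1/K$.*
2. *Suppose that a learner satisfies $\mathbb E\,\mathrm{risk}(Q_{\mathcal S})\le\min_h\mathrm{risk}(h)+\frac18$ for every $D\in\mathcal D$. Then there is a $D\in\mathcal D$ for which every prior $P$ satisfies*

$$\mathbb E\,\mathrm{KL}(Q_{\mathcal S}\|P)\ge\frac{c\,K^{(2+2p)/(2+p)}}{m\ln^2K}.$$

*Proof.* For part 1, consider a balanced sample. Changing $w(h)$ at $t$ sites moves its loss vector by a squared distance of at most $2t/M$.

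Suppose first that $\alpha^2\ge4n/M$. In $w(h)=[j]\cup E$, discard $E$ and round $j$ down to a multiple of $\lceil M\alpha^2/4\rceil$. The squared distance moved is at most $\alpha^2$. Hence $N_{\mathcal S}(\alpha)\le1+4/\alpha^2$.

Suppose instead that $\alpha^2<4n/M$, so that $\alpha^2<4K^{\theta-1}$. Using $(1-\theta)p/2=\theta$, we obtain

$$\ln N_{\mathcal S}(\alpha)\le\ln|\mathcal W|\le(n+1)\ln(M+1)\le4K^\theta\le4\cdot2^p\alpha^{-p}.$$

The two cases together give (2).

For part 2, draw $D$ at random as above, then the sample, and then $h\sim Q_{\mathcal S}$. Call $h$ *good* if $|w(h)|\ge n$.

We first show that the output is often good. We have $\nu([M])\ge\omega^M/(1+\omega)^M\ge e^{-1/10}\omega^M$. With probability at least $0.99$, some hypothesis therefore has $w(h)=[M]$ and risk zero. So the output has expected risk at most $0.135$.

Let $\bar b$ be the average of the $b_i$. A hypothesis that is not good has risk at least $\bar b-n/M$. Moreover, $\mathbb E|\bar b-\frac12|\le1/(2\sqrt M)\le0.05$. Hence

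$$0.135\ge\tfrac12\,\mathbb P(h\text{ is not good})-0.05-0.05 .$$

The output is thus good with probability at least $0.53$, and

$$\mathbb P(h\text{ is good and }\mathbf s\text{ is balanced})\ge\tfrac12.\tag{10}$$

Now fix a balanced $\mathbf s$. Under $D^i$ no example at site $i$ is active, so $P_{D^i}$ does not depend on $x_i$. For a fixed $h\in\mathcal H$, let $\mathrm{Var}_{h,i}$ denote variance conditional on all parameters of $D$ except the bit $\mathbf 1\{i\in w(h)\}$. That bit affects only $x_i$. Since the conditional mean minimizes the mean square error,

$$\sum_{h\in\mathcal H}\mathbb E_D\,\mathrm{Var}_{h,i}\sqrt{P_D(h)}\le\mathbb E_D\,d(P_D,P_{D^i})^2 .$$

Sum this over $i$. On the right, apply Lemma 6. On the left, for each $h$, apply Lemma 5 to $\sqrt{P_D(h)}$ as a function of $w(h)$, with the other parameters fixed. Since $\sum_hP_D(h)=1$, we obtain

$$\frac1{1+\omega}\Big(\frac n2\,\mathbb P(h\text{ is good}\mid\mathbf s)-\frac1{10}\Big)\le8R(R+1)\sum_i\mathbb E_D\,e_i(D).\tag{11}$$

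Given $D$ and $\mathbf s$, the $T_i$ are independent and determine the sample. So $\sum_ie_i(D)$ is at most the information between $h$ and $\mathcal S$ given that value of $\mathbf s$. Also $I(h;\mathcal S\mid\mathbf s)\le I(h;\mathcal S)$, because $\mathbf s$ is a function of $\mathcal S$.

The sequence $\mathbf s$ is independent of $D$. Integrating (11) over the balanced sequences and using (10) gives

$$\mathbb E_D\,I(h;\mathcal S)\ge\frac{n/4-1/10}{8(1+\omega)R(R+1)}\ge\frac{n}{56R(R+1)} .$$

Since $R(R+1)=O(m/M)$, the claim follows from (9) and Section 2.1. □

With $\mu$ uniform and $\varepsilon=1/16$, Theorems 2 and 3 agree up to a factor of order $\ln^2K$, for all $m$ above a constant multiple of $K$. Both theorems concern posteriors on $\mathcal H$, and both assume the entropy condition only for the distributions in question. We do not claim that the exponent is optimal when that condition holds for all distributions.

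### 4.3 Replicable Learning

A randomized algorithm is *$\rho$-replicable* on $D$ if two runs, on independent samples and with the same random seed, return the same hypothesis with probability at least $1-\rho$ (Impagliazzo et al., 2022).

**Corollary 1.** *Let $K=\ln|\mathcal H|\ge1$, and let $\mathcal D$ satisfy part 1 of Theorem 3 for all $m\ge8K$. There is an algorithm that is $\rho$-replicable on $\mathcal D$, has expected excess risk at most $2\varepsilon$, and uses*

$$O_{A,p}\Big(\frac{K^{(2+2p)/(2+p)}}{\varepsilon^2\rho^2}\Big)$$

*examples. On the problems of Theorem 3, every $\frac1{32}$-replicable algorithm with outputs in $\mathcal H$ and expected excess risk at most $\frac1{16}$ needs $\Omega_p(K^{(2+2p)/(2+p)}/\ln^3K)$ examples.*

*Proof.* Take $\mu$ uniform in Theorem 2. Correlated sampling (Kleinberg & Tardos, 2002) uses a common seed to draw from any distribution on $\mathcal H$, in such a way that the draws from $Q$ and $Q'$ differ with probability at most $2\,\mathrm{TV}(Q,Q')$. By Pinsker's inequality, two runs differ with probability at most

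$$4\,\mathbb E\,\mathrm{TV}(Q_{\mathcal S},P)\le\sqrt{8I(h;\mathcal S)}.$$

This proves the upper bound.

For the lower bound, suppose that the algorithm uses $m_0$ examples. Run it with one seed on $k=\lceil8\ln(8K)\rceil$ independent samples. Return the strict majority output if there is one, and a fixed default otherwise. By Markov's inequality, the result differs from the first output with probability at most $1/16$. Its expected excess risk is therefore at most $1/8$.

Fix the seed. At most seven outputs of a single run have probability above $1/8$. The others can be split into at most eight groups, each of probability at most $1/4$. By Hoeffding's inequality, some group takes a majority with probability at most $8e^{-k/8}\le1/K$.

Given the seed, the final output thus has entropy at most $\ln2+\ln8+1<4$. Since the seed is independent of the sample, $I(h;\mathcal S)<4$. Apply Theorem 3 with $m=\max(km_0,8K)$ and $K$ large. □

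## 5 Regularization in the Ambient Geometry

Lever et al. also treat Gaussian posteriors on an RKHS, where the geometry is supplied by the kernel. The property that we use to go beyond this case is bounded sequential Rademacher complexity (Rakhlin et al., 2015). Define

$$\mathfrak R_n:=\sup\,\mathbb E\sup_{h\in\mathcal H}\sum_{t=1}^n\sigma_t\,\ell(h,z_t).$$

Here the $\sigma_t$ are independent uniform signs. The outer supremum is over all rules that choose $z_t\in\mathcal Z$ as a function of $\sigma_1,\dots,\sigma_{t-1}$. We also write

$$\|Q-Q'\|:=\sup_z|(\mathbb E_Q-\mathbb E_{Q'})\ell(\cdot,z)|.$$

The next lemma is a fixed-scale form of the martingale construction of Pisier (1975), which was used in online learning by Srebro et al. (2011) and Foster et al. (2018).

**Lemma 7.** *Suppose that $\mathfrak R_n\le\eta n$. There is a convex function $\Psi$ of $Q$, lower semicontinuous in total variation and with values in $[-\eta n,0]$, such that for all $Q,Q'$ and $t\in[0,1]$,*

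$$(1-t)\Psi(Q)+t\Psi(Q')-\Psi(Q_t)\ge t(1-t)\big(\|Q-Q'\|-2\eta\big).\tag{12}$$

*Proof.* For $g$ in the linear span of the functions $\ell(\cdot,z)$, put

$$\Phi(g):=\sup\,\mathbb E\Big[\sup_h\Big(g(h)+\sum_{t\le\tau}\sigma_t\ell(h,z_t)\Big)-\eta\tau\Big].$$

The outer supremum is over rules as above and bounded stopping times $\tau\ge0$. This function is convex, and $\Phi(g)\ge\sup g$. Joining two rules after an initial step at $z$ shows that, for $f=\pm\ell(\cdot,z)$,

$$\Phi(g+f)+\Phi(g-f)\le2\Phi(g)+2\eta.\tag{13}$$

To bound $\Phi(0)$, divide time into blocks of length $n$. By Jensen's inequality, completing an unfinished block can only increase its expected supremum. Each block that is begun therefore contributes at most $\eta n$ in conditional expectation. At most $1+\tau/n$ blocks are begun, so $\Phi(0)\le\eta n$. In particular, $\Phi$ is finite.

Define $\Psi(Q):=\sup_g(\mathbb E_Qg-\Phi(g))$. Everything except (12) now follows. By convexity and (13),

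$$(1-t)\Phi(g-tf)+t\,\Phi(g+(1-t)f)\le\Phi(g)+2\eta t(1-t).$$

Use $g-tf$ in the definition of $\Psi(Q)$, and $g+(1-t)f$ in that of $\Psi(Q')$. This gives

$$(1-t)\Psi(Q)+t\Psi(Q')\ge\mathbb E_{Q_t}g-\Phi(g)+t(1-t)\big((\mathbb E_{Q'}-\mathbb E_Q)f-2\eta\big).$$

Taking suprema over $g$ and $f$ proves (12). □

Suppose that $\mathfrak R_n\le\sqrt{Vn}$ for all $n$, and that $m\ge V/\varepsilon^2$. Apply the lemma with $n=\lceil\varepsilon^2m^2/V\rceil$ and $\eta=\sqrt{V/n}$. Then $\eta\le V/(\varepsilon m)$ and $\eta n\le\sqrt2\,\varepsilon m$. Define

$$Q_{\mathcal S}:=\operatorname*{argmin}_Q\Big\{m\,\widehat{\mathrm{risk}}_{\mathcal S}(Q)+4\Psi(Q)+\tfrac1\beta\mathrm{KL}(Q\|\mu)\Big\}.$$

Let the prior $P$ be the minimizer of the same objective with the true risk in place of the empirical risk. No relation between $K$ and $m$ is needed.

**Theorem 4.** *Under these assumptions, for every $D$, with probability at least $1-\delta$ we have both*

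$$\mathrm{KL}(Q_{\mathcal S}\|P)\le\frac{16KV}{\varepsilon^2m}\ln\frac6\delta$$

*and*

$$\mathrm{risk}(Q_{\mathcal S})\le\inf_{Q:\ \mathrm{KL}(Q\|\mu)\le K}\mathrm{risk}(Q)+7\varepsilon+\frac{16V}{\varepsilon m}\ln\frac6\delta .$$

*Proof.* Let $\mathcal E(Q)$ be the objective defining $P$, minus its minimum. We will show that, with probability at least $1-\delta$,

$$\mathcal E(Q_{\mathcal S})\le16\eta m\ln(6/\delta).\tag{14}$$

The first claim then follows because $\mathrm{KL}(Q_{\mathcal S}\|P)\le\beta\mathcal E(Q_{\mathcal S})$, by Lemma 2. The second follows from the range of $\Psi$, since $1+4\sqrt2<7$.

Put $M_k(h):=\sum_{i\le k}(\mathrm{risk}(h)-\ell(h,Z_i))$, and

$$F_k(Q):=(\mathbb E_Q-\mathbb E_P)M_k-\tfrac12\mathcal E(Q).$$

Let $Q^k$ maximize $F_k$, with value $G_k\ge0$. Note that $G_0=0$. The optimality of $Q_{\mathcal S}$ gives $\mathcal E(Q_{\mathcal S})\le(\mathbb E_{Q_{\mathcal S}}-\mathbb E_P)M_m$, and so $\mathcal E(Q_{\mathcal S})\le2G_m$.

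By Lemma 2 and (12),

$$F_k(Q)\le G_k-2\|Q-Q^k\|+4\eta .$$

Also $(\mathbb E_Q-\mathbb E_{Q^k})(M_{k+1}-M_k)\le2\|Q-Q^k\|$. Hence

$$G_{k+1}\le G_k+4\eta+\xi_{k+1},\qquad\xi_{k+1}:=(\mathbb E_{Q^k}-\mathbb E_P)(M_{k+1}-M_k).\tag{15}$$

Given the past, $\xi_{k+1}$ has mean zero and lies in an interval of length $2\Delta$, where $\Delta:=\|Q^k-P\|$.

We next bound $\Delta$ in terms of $G_k$. Let $j=\lfloor\Delta/(2\eta)\rfloor$. If $j\ge1$, divide the segment from $Q^k$ to $P$ into $j$ equal parts. Along it, $F_k$ falls from $G_k$ to $0$. The first drop is nonnegative, and by (12) each later drop exceeds its predecessor by at least $2(\Delta/j-\eta)\ge2\eta$. So $G_k\ge\eta j(j-1)$.

In all cases it follows that $\Delta\le4\eta+2\sqrt{\eta G_k}$. Therefore

$$\Delta^2\le8\eta X_k,\qquad\text{where }X_k:=G_k+4\eta .$$

Put $t_k:=1/(4\eta(m+k))$, so that $t_{k+1}+4\eta t_{k+1}^2\le t_k$. Hoeffding's lemma and (15) give

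$$\mathbb E\,e^{t_{k+1}X_{k+1}}\le e^{1/(m+k+1)}\,\mathbb E\,e^{t_kX_k}.$$

Iterating, we find that $\mathbb E\,e^{X_m/(8\eta m)}\le2e^{1/m}<6$. Markov's inequality now gives (14). □

For example, let $\mathcal H$ be any subset of the unit ball of an RKHS whose kernel is bounded by one, and take the loss $(1-yh(x))/2$. Then $V=1/4$ is admissible. The divergence is of order $K/(\varepsilon^2m)$ for every reference measure, Gaussian or not.

This class satisfies (2) with $p=2$, as do the corresponding problems of Theorem 3, for which nearly $K^{3/2}/m$ is unavoidable. The optimal divergence therefore depends on whether the geometry has to be learned, as well as on its entropy.

## A Technical Lemmas

**Lemma 8.** *Let $P$ and $P'$ be probability measures, and suppose that $|\varphi|\le W$. Then*

$$(\mathbb E_{P'}-\mathbb E_P)\varphi\le W\,\mathrm{KL}(P'\|P)+\mathbb E_P\varphi^2/W.$$

*Proof.* The Donsker–Varadhan inequality gives

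$$\mathbb E_{P'}\varphi\le W\,\mathrm{KL}(P'\|P)+W\ln\mathbb E_Pe^{\varphi/W}.$$

Now use $e^x\le1+x+x^2$ for $|x|\le1$, and $\ln(1+y)\le y$. □

*Proof of Lemma 2.* If $Q$ and $Q'$ have finite divergence from $\mu$, then

$$(1-t)\mathrm{KL}(Q\|\mu)+t\,\mathrm{KL}(Q'\|\mu)-\mathrm{KL}(Q_t\|\mu)=(1-t)\mathrm{KL}(Q\|Q_t)+t\,\mathrm{KL}(Q'\|Q_t).$$

Taking $t=\frac12$ and using Pinsker's inequality shows that every minimizing sequence for $J$ is Cauchy in total variation. Its limit is a minimizer by lower semicontinuity. The same identity gives uniqueness.

Let $Q$ be the minimizer. We may assume that $J(Q')$ is finite. Since $J(Q_t)\ge J(Q)$,

$$t\big(J(Q')-J(Q)\big)\ge(1-t)F(Q)+tF(Q')-F(Q_t)+\frac tb\,\mathrm{KL}(Q'\|Q_t).$$

Divide by $t$ and let $t\downarrow0$, using the lower semicontinuity of the divergence. □
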